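# Nash Equilibria via Symmetric Eigendecomposition: Macaulay Shifts Are Asymptotically Normal

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue methods compute Nash equilibria by finding the null space of a Macaulay matrix and diagonalizing shift matrices on it. The second step is asymmetric, which keeps the method from reducing to singular value decompositions. We prove that, after a multinomial rescaling of the monomials, the shifts in degree $k$ commute with their adjoints up to $O(1/k)$ in operator norm. This holds for every homogeneous polynomial system, including those with multiple roots or continua of roots. The constant is not explicit, but it depends only on the number of variables and the degree of the equations.

The proof also covers graded modules. It therefore establishes Arveson's essential normality conjecture for graded submodules, with the exponent predicted by Douglas.

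We draw two computational consequences. First, the spectral gap of the rescaled Macaulay matrix decays at most polynomially in $k$ from its value at a fixed degree. Second, in exact arithmetic and for large $k$, a tree of symmetric eigendecompositions followed by rounding locates every equilibrium of a Tsallis-regularized game to within $O(k^{-1/2})$. Here payoffs lie in $(0,1]$, the inverse temperature is an integer, and the constants depend only on that integer and the size of the game.

## 1 Introduction

Computing a Nash equilibrium (NE) is intractable in general unless PPAD is easy [4]. Algorithms are therefore also compared by the primitives they need and the games they can handle. One family of methods treats the equilibrium conditions as a multivariate polynomial problem (MVP) and returns all solutions together [5, 23]. An MVP can be solved by linear algebra: compute the null space of its Macaulay matrix, then diagonalize the shifts induced by multiplication with the variables [10, 24].

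Gemp [13] proposed running this procedure with stochastic singular value decomposition (SVD) on the MVP of a Tsallis-regularized game. Since a symmetric eigenproblem is itself a game [14], this leads from games through linear algebra back to games. That work leaves three issues unresolved. Its last eigenproblem is asymmetric and so stays outside the loop. It assumes isolated equilibria. It also gives no bound on the spectral gap that governs the iterative solvers. Conditioning is a real concern, since standard algebraic rootfinders can create subproblems far worse conditioned than their input [15].

In a suitable inner product, all three issues lead to one question: *how far is the derivative of a polynomial in an ideal from that ideal?*

The same question is central in operator theory. Arveson [1, 2] conjectured that the shifts on any graded submodule in $n$ variables, and on its quotient, commute with their adjoints modulo the Schatten $p$-class for every $p>n$. Douglas [8] predicted that, for the quotient, it suffices for $p$ to exceed the dimension of the variety. The closest earlier results known to us cover:

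- monomial submodules [1];
- ideals that are principal or have at most three variables [16];
- modules with stable division [21];
- radical ideals whose variety is smooth away from the origin [12] (see also [9]).

Games can be degenerate. Moreover, with three or more players and at least three actions, their MVPs always have a continuum of roots at infinity (Section 4). We therefore need a bound that assumes nothing about the solution set.

In this work we prove such a bound, with the optimal rate and a constant independent of the coefficients. Classical division theorems [17, §7.6] divide by a fixed set of generators and lose polynomial factors. We avoid the loss by choosing an orthonormal set of generators afresh at each point of space. All translates of an ideal lie in one compact family, which makes local division uniform. The normalization also changes slowly enough for the local divisions to be glued together.

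## 2 Background

A game has $N\ge2$ players, finite action sets $\mathcal A_i$, and payoffs $u_i(\boldsymbol a)\in(0,1]$. Write $\nabla^i$ for the vector of player $i$'s expected action payoffs against $x_{-i}$. The exploitability of a profile $x$ is $\max_i(\max_a\nabla^i_a-u_i(x))$.

### 2.1 NE via MVP

Following [13], let $q=1/\tau$ be a positive integer and give player $i$ the bonus
$$\frac{|\mathcal A_i|}{1+\tau}\Big(1-\sum_a x_{ia}^{1+\tau}\Big).$$
A regularized best response satisfies $|\mathcal A_i|x_{ia}^\tau=(\nabla^i_a-c)_+$ for some $c$. For the most likely action the left side is at least $1$. Hence $c\le0$, and every action has positive probability.

Substitute $v_{ia}=x_{ia}^\tau$, add a homogenizing variable $v_0$, and put
$$g_{ia}=\sum_{\boldsymbol a_{-i}}u_i(a,\boldsymbol a_{-i})\prod_{j\ne i}v_{ja_j}^{\,q}-|\mathcal A_i|\,v_{ia}\,v_0^{(N-1)q-1}.$$
The regularized equilibria are exactly the nonnegative solutions with $v_0=1$ of
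$$g_{ia}-g_{i1}=0,\qquad \sum_a v_{ia}^{\,q}-v_0^{\,q}=0. \tag{1}$$
These are real homogeneous equations of degree at most $d=(N-1)q$ in $n=1+\sum_i|\mathcal A_i|$ variables.

By concavity of the bonus [13, §3.1], player $i$'s gain from deviating in the original game is at most
$$\tau|\mathcal A_i|\ln|\mathcal A_i|+\sqrt2\,\big\|\Pi(\nabla^i-|\mathcal A_i|x_i^\tau)\big\|_2, \tag{2}$$
where $\Pi$ subtracts the mean.

### 2.2 Weighted Macaulay Matrices

Let $R=\mathbb C[z_1,\dots,z_n]$, and let $H_k$ be the space of forms of degree $k$. We use the Bombieri–Weyl inner product, in which monomials are orthogonal and $\|z^\beta\|^2=\beta!/|\beta|!$. The completion of $R$ in this norm is the Drury–Arveson space.

Let $S_a$ be multiplication by $z_a$. On $H_k$ with $k\ge1$, a computation on monomials gives
$$S_a^*=\frac{\partial_a}{k},\qquad \sum_aS_aS_a^*=1,\qquad [S_a^*,S_b]=\frac{\delta_{ab}-S_bS_a^*}{k+1}. \tag{3}$$

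Let the forms $f_e$ have positive degree at most $d$ and generate the ideal $I$. For $k\ge d$, the *weighted Macaulay matrix* is
$$M_k\psi=\big(f_e(S)^*\psi\big)_e,\qquad \psi\in H_k.$$
For real coefficients, this is the usual Macaulay matrix with rows and columns rescaled by square roots of multinomial coefficients. Its null space is $Z_k=H_k\ominus I_k$, where $I_k=I\cap H_k$. We write $P_I$ and $P_Z$ for the corresponding orthogonal projections.

### 2.3 MVP via Eig

Since $S_aI_{k-1}\subset I_k$, we have $S_a^*Z_k\subset Z_{k-1}$. The *shifts* of the system are $T_a=P_ZS_a|_Z$, with adjoints $T_a^*=S_a^*|_Z$. Up to scaling and selection of rows, the last step of [13] solves the eigenproblem of the pencil $T_a^*-\lambda T_b^*$, where $z_b=v_0$. The shifts commute with one another, but generally not with their adjoints.

The definitions of $H_k$, $Z_k$, $S_a$ and $T_a$ extend componentwise to graded submodules $I\subset R^r$. Games need only $r=1$.

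## 3 Our Results and Methods

We present

- a bound on the failure of normality that is uniform in the coefficients,
- a resulting bound on the spectral gap of $M_k$, and
- a method that locates all equilibria by symmetric eigendecompositions.

Throughout, $C$ denotes constants that depend only on $n,d,r$ and on any auxiliary radii that have been fixed.

### 3.1 Normality via Division

**Theorem 1.** *For all $n,d,r\ge1$ there is an integer $\kappa\ge d$ with the following property. Let $I\subset R^r$ be any graded submodule generated in degrees at most $d$. Then, for all $k\ge1$ and $h\in I_k$,*
$$\sum_{a=1}^n\|P_ZS_a^*h\|^2\le\frac{\kappa}{k}\,\|h\|^2. \tag{4}$$

The theorem follows from a division statement, proved in Appendix A.

**Proposition 2 (Division without loss).** *There are $m,\alpha,C>0$, depending only on $n,d,r$, such that for $I$ as in Theorem 1, every $h\in I$ can be written as $h(z)=G(z,z)$. Here $G(x,y)$ is entire in $x$, each $G(x,\cdot)$ is an element of $I$ of degree at most $m$, and*
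$$\int_{\mathbb C^n}\sum_{|\beta|\le m}\big|(\partial_y^\beta G)(z,z)\big|^2e^{-\alpha|z|^2}\le C\int_{\mathbb C^n}|h|^2e^{-\alpha|z|^2}. \tag{5}$$

*Proof of Theorem 1.* We use the product rule, as in [16, 21]:
$$\partial_ah(z)=(\partial_{x_a}G)(z,z)+(\partial_{y_a}G)(z,z).$$
The first term is a combination of elements of $I$ with entire coefficients. Since $I$ is graded, its Taylor component of degree $k-1$ lies in $I_{k-1}$. The second term is bounded by (5).

Components of different degrees are orthogonal for the Gaussian integral, and for $p\in H_k$,
$$\int|p|^2e^{-\alpha|z|^2}=(\pi/\alpha)^n\,k!\,\alpha^{-k}\|p\|^2.$$
Taking components of degree $k-1$ therefore gives $\operatorname{dist}(\partial_ah,I_{k-1})^2\le Ck\|h\|^2$. Now use $S_a^*=\partial_a/k$ and sum over $a$. ∎

**Corollary 3 (The graded Arveson–Douglas conjecture).** *For $I$ as in Theorem 1, all $a,b$, and $k\ge1$,*
$$\big\|[T_a^*,T_b]\big|_{Z_k}\big\|\le\frac{1+\kappa}{k+1}.$$
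*Consequently $[T_a^*,T_b]$ is in the Schatten $p$-class for every $p$ greater than the Krull dimension of $R^r/I$. The corresponding commutators of the shifts restricted to $I$ are in that class for every $p>n$.*

*Proof.* On $Z_k$,
$$[T_a^*,T_b]=P_Z[S_a^*,S_b]-(P_ZS_a^*P_I)(P_IS_bP_Z).$$
By (3), and by (4) in degree $k+1$, the two terms have norms at most $1/(k+1)$ and $\kappa/(k+1)$.

The commutator preserves degree. If the Krull dimension is $e$, then $\dim Z_k=O(k^{e-1})$, and $\sum_kk^{e-1-p}$ converges for $p>e$.

On $I_k$, the commutator of the restricted shifts equals $P_I[S_a^*,S_b]+(P_IS_bP_Z)(P_ZS_a^*P_I)$. The same argument applies, with $\dim I_k=O(k^{n-1})$. ∎

### 3.2 Null Space via SVD

Take $r=1$ and $I\neq0$. Let $\sigma_k$ be the smallest nonzero singular value of $M_k$.

**Theorem 4.** *For every $k>\kappa$:*

1. *The matrix $\sum_aS_aP_{I_{k-1}}S_a^*$ has null space $Z_k$, and all its nonzero eigenvalues lie in $[1-\kappa/k,\,1]$.*
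2. *We have $\|M_k\|\le\|M_\kappa\|$ and $\sigma_k^2\ge\sigma_\kappa^2\big/\binom k\kappa$.*

*Proof.* The matrix in part 1 vanishes on $Z_k$. By (3), its quadratic form at $h\in I_k$ equals $\|h\|^2-\sum_a\|P_ZS_a^*h\|^2$. Apply (4).

For part 2, put $X_k=M_k^*M_k=\sum_ef_e(S)f_e(S)^*|_{H_k}$. For $k>d$, insert $\sum_aS_aS_a^*=1$ between the two factors. This gives
$$X_k=\sum_aS_aX_{k-1}S_a^*.$$
Hence $\|X_k\|\le\|X_{k-1}\|$. Since $X_{k-1}\succeq\sigma_{k-1}^2P_{I_{k-1}}$, part 1 gives $\sigma_k^2\ge(1-\kappa/k)\sigma_{k-1}^2$. Multiplying these inequalities proves the claim. ∎

Part 1 concerns computing the null space one degree at a time. Once $k\ge2\kappa$, each step is a symmetric eigenproblem with gap at least $1/2$, whatever the coefficients.

Part 2 gives a rate for a stochastic method that reads one row at a time. Sample a row of $M_k$ with probability proportional to its squared norm, and remove from the current vector its component along that row. The component in $Z_k$ never changes. The expected squared norm of the rest contracts by a factor of at most $1-\sigma_k^2/\|M_k\|_F^2$ [22]. Relative root-mean-square error $\epsilon$ is therefore reached after
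$$O\!\left(\binom k\kappa\,\dim H_k\;\frac{\|M_\kappa\|^2}{\sigma_\kappa^2}\,\log\frac1\epsilon\right)$$
updates. The coefficients enter this bound only through the conditioning at the fixed degree $\kappa$.

### 3.3 NE via Symmetric Eig

For an $n\times n$ matrix $A$, define on $Z_k$
$$Y(A)=\sum_{a,b}A_{ab}T_aT_b^*.$$
This matrix is Hermitian when $A$ is. Fix a Frobenius-orthonormal basis $A_1,\dots,A_L$ of the Hermitian matrices, where $L=n^2$, and put $Y_l=Y(A_l)$.

Theorem 1 implies that the $Y_l$ commute up to $O(1/k)$. We can therefore filter by their spectra one after another. We use the window
$$\phi(t)=\cos^2(\pi t/2)\ \text{ for }|t|\le1,\qquad \phi(t)=0\ \text{ otherwise}.$$

> **Algorithm 1: MVP via symmetric eigendecompositions**
>
> 1. Given a real homogeneous system and a degree $k$, compute $Z_k$ by SVD.
> 2. Diagonalize $Y_1,\dots,Y_L$. Set $\eta=2L/\sqrt k$.
> 3. Grow a tree of integer sequences $J=(j_1,\dots,j_l)$ with $l\le L$. Attach to each the matrix $F_J=\phi(Y_l/\eta-j_l)\cdots\phi(Y_1/\eta-j_1)$.
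> 4. Prune $J$ if the top singular value of $F_J$ is less than $4^{-L}/2$.
> 5. For each surviving $J$ of length $L$, return a unit top eigenvector $u_J$ of $\rho_J=\eta\sum_lj_lA_l$.

A Hermitian eigenproblem is a real symmetric one of twice the size, so every spectral step is symmetric. We measure the projective distance between unit vectors by $\|uu^*-u'u'^*\|_F$.

**Theorem 5.** *There are $k_0$ and $C$, depending only on $n$ and $d$, such that the following holds in exact arithmetic for every real homogeneous system of degree at most $d$ in $n$ variables and every $k\ge k_0$.*

1. *Every complex projective root is within $8n^3/\sqrt k$ of an output of Algorithm 1.*
2. *Every output is within $C/\sqrt k$ of a complex projective root.*

The proof is in Appendix B. Part 2 bounds the distance to an exact root, with no condition number.

For a game, let $K$ be the set of projective points $[1:x^\tau]$, where $x$ ranges over mixed profiles. Run Algorithm 1 on (1). Keep the outputs within $8n^3/\sqrt k$ of $K$, and round each to a nearest point of $K$.

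**Corollary 6.** *Fix the action sets and $1/\tau\in\mathbb N$. There are $k_0,C$ such that the following holds in exact arithmetic, for all payoffs in $(0,1]$ and all $k\ge k_0$. Every regularized equilibrium, isolated or not, is within $C/\sqrt k$ of a returned profile. Every returned profile has exploitability at most*
$$\tau\max_i|\mathcal A_i|\ln|\mathcal A_i|+C/\sqrt k$$
*in the original game.*

*Proof.* Near the compact set $K$, projective distance is comparable to Euclidean distance in the chart $v_0=1$, and $v\mapsto v^q$ is Lipschitz. Part 1 of Theorem 5 gives the first claim.

By part 2, each rounded point is within $C/\sqrt k$ of a root. The coefficients of (1) are bounded in terms of the action sets, so its residual at that point is at most $C/\sqrt k$. Apply (2). ∎

## 4 Worked Examples

These examples are exact calculations. We report no numerical experiments.

### 4.1 The Weights Matter and the Rates Are Sharp

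Take $I=(z_1^2)$ in two variables. With unweighted monomials, the shift eigenproblem is a $2\times2$ Jordan block with off-diagonal entry $1$, at every degree. With our weights, that entry is $k^{-1/2}$.

Now take $I=(z_1^d)$. The polynomial $h=z_1^dz_2^{k-d}$ makes the left side of (4) equal to $(d/k)\|h\|^2$. The commutator $[T_1^*,T_1]$ has eigenvalue $-(d-1)/k$ on $z_1^{d-1}z_2^{k-d+1}$, and $\sigma_k^2=1/\binom kd$. So the order $1/k$ is optimal, and polynomial decay of the gap does occur.

### 4.2 Finitely Many Roots

By (3), $\sum_aS_a^*S_a=(n+k-1)/k$ on $H_{k-1}$. Taking a trace over $Z_{k-1}$ gives
$$\sum_a\|P_ZS_a^*P_{I_k}\|_F^2=\frac{n+k-1}{k}\dim Z_{k-1}-\dim Z_k.$$
When both dimensions equal $D$, inequality (4) holds in degree $k$ with the explicit constant $(n-1)D$. For the Chicken game in [13], this is $4\cdot81$. Systems with finitely many projective roots are thus elementary in large degree. For continua of roots, this trace bound generally does not give (4).

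### 4.3 Three or More Players

Let $N\ge3$ and $|\mathcal A_1|\ge3$. Set $v_0=0$ and $v_j=0$ for all players $j\ne1$. Every $g_{ia}$ vanishes, and (1) reduces to $\sum_av_{1a}^q=0$. For all payoffs, the system therefore has a family of roots at infinity of dimension $|\mathcal A_1|-2\ge1$. The positive-dimensional case arises even when every equilibrium is isolated.

## 5 Discussion

### 5.1 Limitations

The constant $\kappa$ comes from compactness, and we give no numerical bound on it. The degree $k$ may need to be much larger than the one used in [13]. The matrices have size exponential in the number of actions, and we claim no speedup over grid search for approximate equilibria.

The dependence of $\sigma_\kappa$ on the coefficients cannot be removed, as the generators $z_1$ and $z_1+\epsilon z_2$ show. Theorem 5 assumes an exact null space. Corollary 3 does not address non-homogeneous submodules.

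### 5.2 Closing the Loop

After adding a multiple of the identity, each eigenproblem in Algorithm 1 is an SVD. Every spectral step is then of the type that EigenGame [14] formulates as a game, including the step that was asymmetric in [13]. The filters $\phi(Y_l/\eta-j)$ depend continuously on $Y_l$, so nearby eigenvalues need not be separated. We do not analyze the EigenGame dynamics themselves.

### 5.3 Future Work

An explicit value for $\kappa$ would make these results quantitative. A natural guess is that the worst case is a monomial degeneration of the ideal. It would also be useful to know whether typical games have a much smaller constant, and to carry the error of a stochastic null space through Algorithm 1.

## 6 Conclusion

With multinomial weights, the shifts of every homogeneous polynomial system are normal up to $O(1/k)$, uniformly in the coefficients. This proves the Arveson–Douglas conjecture for graded modules. It also controls the decay of the Macaulay spectral gap, and it lets the eigenvalue approach to Nash equilibria run on symmetric eigenproblems without assuming isolated solutions.

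## Appendix A: Division without Loss

We prove Proposition 2. The local step is a form of Douady's theorem on flatness and privileged polydiscs [7], proved here by weighted Gröbner division (compare [21]). The gluing follows Hörmander's cohomology with bounds [17, §7.6]. The ingredient that removes the loss is the point-dependent norm (7), used on a whole resolution over a compact family.

### A.1 A Compact Family of Resolutions

Let $\widehat R=R[z_0]$. Setting $z_0=1$ identifies its forms of degree $m$ with $\mathcal P_m$, the polynomials in $R$ of degree at most $m$.

The module $I\widehat R$ is saturated, because $z_0$ is a nonzerodivisor modulo it. It therefore defines a coherent subsheaf $\mathcal F\subset\mathcal O^r$ on $\mathbb P^n$ with $H^0(\mathcal F(m))=I\cap\mathcal P_m^r$.

We use three standard facts.

- **(F1)** The fibers of a coherent sheaf on $\mathbb P^n\times B$, for a variety $B$, have finitely many Hilbert polynomials [19, Lecture 8].
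- **(F2)** Fix a polynomial $p$. For all sufficiently large $m$, every coherent subsheaf $\mathcal F\subset\mathcal O^r$ with Hilbert polynomial $p$ is $m$-regular. The subspaces $H^0(\mathcal F(m))$ form a compact subset $Q$ of a Grassmannian of $\mathcal P_m^r$, namely the image of the projective Quot scheme [20].
- **(F3)** If $\mathcal F$ is $m$-regular with Hilbert polynomial $p$, then $\bigoplus_{k\ge m}H^0(\mathcal F(k))$ has dimension $p(k)$ in each degree $k\ge m$. Its minimal free resolution is linear, meaning that its $j$-th term is generated in degree $m+j$. The resolution has length at most $n+1$ [11, Chapter 4].

Apply (F1) to the quotients $\mathcal O^r/\mathcal F$, with $B$ the space of coefficients of the generators. Only finitely many Hilbert polynomials occur for given $n,d,r$. Choose one $m\ge d$ that works for all of them. It then suffices to prove bounds that are uniform over each $Q$.

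For $W\in Q$, put $W_{-1}=\mathbb C^r$ and $W_0=W$. Define, using multiplication maps,
$$W_1=\ker(W_0\otimes\mathcal P_1\to\mathcal P_{m+1}^r),\qquad W_{j+1}=\ker(W_j\otimes\mathcal P_1\to W_{j-1}\otimes\mathcal P_2)\quad(j\ge1).$$
These are the spaces of generators in the linear resolution. Each $W_j$ lies in the fixed space $\mathcal T_j=\mathcal P_m^r\otimes\mathcal P_1^{\otimes j}$, and $W_j=0$ for $j>n+1$.

The ranks in a linear resolution are determined by the Hilbert function. So $\dim W_j$ is constant on $Q$. As a kernel of constant dimension, $W_j$ depends continuously on $W$.

Put $\mathcal T_{-1}=\mathbb C^r$, and let $\mathrm{ev}_z:\mathcal T_j\to\mathcal T_{j-1}$ evaluate the last polynomial factor at $z$. For a $W_j$-valued function $g$, define
$$(\mu g)(z)=\mathrm{ev}_z\,g(z).$$
Dehomogenization preserves exactness. Hence, for every $W\in Q$, the sequence
$$0\to W_{n+1}\otimes R\xrightarrow{\mu}\cdots\xrightarrow{\mu}W_0\otimes R\xrightarrow{\mu}R^r \tag{6}$$
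is exact. For $W=I\cap\mathcal P_m^r$, the image of the last map is $I$.

### A.2 The Moving Norm

Invertible affine substitutions extend to automorphisms of $\mathbb P^n$. They preserve $Q$ and commute with the construction of the $W_j$.

Let $\theta_x$ be the translation $p(y)\mapsto p(x+y)$. It acts on every polynomial factor of $\mathcal T_j$, and trivially on $\mathcal T_{-1}$. We have
$$\mathrm{ev}_y\,\theta_x=\theta_x\,\mathrm{ev}_{x+y},\qquad \theta_x=\exp\Big(\sum_ax_aD_a\Big),$$
where the $D_a$ are fixed commuting operators on $\mathcal T_j$.

Fix Hermitian norms on the $\mathcal T_j$, using the standard norm on $\mathbb C^r$. Set $\alpha=1+\max_{j\le n+1}\sum_a\|D_a\|_{\mathcal T_j}^2$, and define
$$|w|_z=|\theta_zw|,\qquad \|g\|_\Omega^2=\int_\Omega|g(z)|_z^2\,e^{-\alpha|z|^2}. \tag{7}$$

We will use two consequences. The norms $|\cdot|_z$ and $|\cdot|_x$ are uniformly comparable when $|z-x|$ is bounded. Also $\|\mu g\|_\Omega\le C\|g\|_\Omega$, because $\theta_z\mathrm{ev}_z=\mathrm{ev}_0\theta_z$.

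**Lemma A.1.** *Let $W\in Q$, let $\Omega\subset\mathbb C^n$ be open and convex, and let $t\ge1$. Every $\bar\partial$-closed $W_j$-valued $(0,t)$-form $f$ with $\|f\|_\Omega<\infty$ equals $\bar\partial g$ for some $W_j$-valued form $g$ with $\|g\|_\Omega\le C\|f\|_\Omega$. The constant is independent of $W$ and $\Omega$.*

*Proof.* The trivial bundle with fiber $W_j$ and metric $|\cdot|_z$ is holomorphically isometric to the subbundle $z\mapsto\theta_zW_j$ of the flat bundle $\mathcal T_j$.

Since $\partial_a\theta_z=D_a\theta_z$, the second fundamental form $B_a$ in direction $a$ is $D_a$ followed by an orthogonal projection. By the curvature formula for subbundles [6, §V.14], the Nakano curvature form is
$$-\Big|\sum_aB_aw_a\Big|^2\ge-(\alpha-1)\sum_a|w_a|^2.$$
The Gaussian weight adds $\alpha\sum_a|w_a|^2$, so the total Nakano curvature is at least $1$.

The Hörmander–Demailly theorem [6, Theorem VIII.6.1] states that on a pseudoconvex domain, for a bundle with this curvature bound, every $\bar\partial$-closed square-integrable $(n,t)$-form has a primitive of no larger norm. Multiplication by $dz_1\wedge\dots\wedge dz_n$ identifies $(0,t)$-forms with $(n,t)$-forms. ∎

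### A.3 Uniform Local Division

Write $B(x,s)$ for the open ball.

**Lemma A.2.** *For each $s\ge1$ there are $s'\ge s$ and $C$ such that the following holds for all $W\in Q$, $x\in\mathbb C^n$ and $j\ge0$. Let $u:B(x,s')\to W_{j-1}$ be holomorphic, and assume:*

- *if $j\ge1$, that $\mu u=0$;*
- *if $j=0$, that $u=\mu v$ for some holomorphic $v:B(x,s')\to W_0$.*

*Then $u=\mu g$ on $B(x,s)$ for a holomorphic $g:B(x,s)\to W_j$ with $\|g\|_{B(x,s)}\le C\|u\|_{B(x,s')}$.*

*Proof.* Replace $W$ by $\theta_xW\in Q$, and replace $u$ by
$$y\mapsto e^{-\alpha\bar x\cdot y-\alpha|x|^2/2}\,\theta_xu(x+y).$$
This substitution commutes with $\mu$ and preserves the norms (7). So we may assume $x=0$. On a fixed ball about $0$, those norms are equivalent to unweighted $L^2$ norms. Since $Q$ is compact, it suffices to find $s'$ and $C$ that work in a neighborhood of each $W^\circ\in Q$.

*Step 1: division at $W^\circ$.* Choose bases $(e_i)$ of the spaces $W_j^\circ$. For the image of each map in (6), choose a Gröbner basis, ordering terms $y^\beta e_i$ lexicographically by $\beta$ and then by $i$.

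Only finitely many terms occur in these bases. So there are positive weights $\omega_1,\dots,\omega_n$ such that, in each basis element, the leading term strictly maximizes $\omega\cdot\beta+i$. Use the $\ell^1$ norm in which $y^\beta e_i$ has norm $t^{\omega\cdot\beta+i}$. Choose $t$ so large that $\rho_a:=t^{\omega_a}>s$ for all $a$, and that the remaining terms of each basis element have total norm at most half that of its leading term.

Reduce an element $u$ of an image to zero by the division algorithm. A step that removes a term of norm $c$ adds terms of total norm at most $c/2$. The removed terms therefore have total norm at most $2\|u\|$. Lifting the finitely many basis elements, we conclude that every polynomial $u$ in the image of $\mu$ has a polynomial preimage of norm at most $C\|u\|$.

Let $\mathcal X_j$ be the completion of $W_j^\circ\otimes R$ in this norm. For a polynomial $v\in\mathcal X_j$ with $j\ge0$, choose $v''$ with $\mu v''=\mu v$ and $\|v''\|\le C\|\mu v\|$. By exactness of (6), $v-v''=\mu v'$ with $\|v'\|\le C\|v\|$.

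Approximating by polynomials, we obtain a constant $C_0$ such that every $v\in\mathcal X_j$ has a $v'\in\mathcal X_{j+1}$ with
$$\|v'\|\le C_0\|v\|,\qquad \|v-\mu v'\|\le C_0\|\mu v\|+\tfrac14\|v\|.$$

*Step 2: nearby $W$.* Identify $W_j^\circ$ with $W_j$ by orthogonal projection. The differential of (6) for $W$ becomes an operator $\mu_W$ on the spaces $\mathcal X_j$. It is multiplication by a polynomial matrix of degree at most $m$ whose coefficients are continuous in $W$.

Thus $\mu_W^2=0$, and $\mu_W\to\mu$ in operator norm as $W\to W^\circ$. For $W$ near $W^\circ$, the same $v'$ satisfies
$$\|v-\mu_Wv'\|\le C_0\|\mu_Wv\|+\tfrac12\|v\|.$$
Start from $v_0=v$ and iterate $v_{\nu+1}=v_\nu-\mu_Wv_\nu'$. Then
$$\mu_Wv_\nu=\mu_Wv,\qquad \|v_\nu\|\le2C_0\|\mu_Wv\|+2^{-\nu}\|v\|.$$
This has two consequences.

- **(a)** If $\mu_Wv\ne0$, it has a preimage $v_\nu$ of norm at most $3C_0\|\mu_Wv\|$.
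- **(b)** If $\mu_Wv=0$, then $v=\mu_W\sum_\nu v'_\nu$, and this preimage has norm at most $2C_0\|v\|$.

*Step 3: back to balls.* Choose $s'$ so that $B(0,s')$ contains the closed polydisc with radii $2\rho_a$. By Cauchy's estimates, every function holomorphic on $B(0,s')$ has finite $\ell^1$ norm, bounded by a constant times its $L^2$ norm. The $\ell^1$ norm in turn bounds the supremum on $B(0,s)$, up to a constant.

For $j\ge1$, apply (b) to $u$. For $j=0$, apply (a) to $v$, or take $g=0$ if $u=0$. ∎

### A.4 Gluing with Bounds

Fix a lattice $\Lambda\subset\mathbb C^n$ and a smooth partition of unity $\chi_\lambda=\chi(\cdot-\lambda)$, $\lambda\in\Lambda$, with $\chi$ supported in $B(0,1)$.

A *$p$-cochain of radius $s\ge1$* assigns a holomorphic $W_j$-valued function $c_{\lambda_0\dots\lambda_p}$ to each nonempty intersection $\bigcap_iB(\lambda_i,s)$. Its squared norm is the sum of the squared norms (7). We consider only cochains of finite norm.

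The cover has bounded overlap, so the Čech coboundary $\delta$ is bounded. It commutes with $\mu$. All constants below are uniform in $W\in Q$.

**Lemma A.3.** *If $c$ is a $p$-cochain with $p\ge1$ and $\delta c=0$, then $c=\delta c'$ for a cochain $c'$ of the same radius with $\|c'\|\le C\|c\|$.*

*Proof.* We prove the statement for cochains of $\bar\partial$-closed $(0,t)$-forms, for all $t\ge0$, by induction on $p$. Put
$$b_{\lambda_0\dots\lambda_{p-1}}=\sum_\lambda\chi_\lambda\,c_{\lambda\lambda_0\dots\lambda_{p-1}}.$$
Then $\delta b=c$, $\delta\bar\partial b=0$, and $\|b\|+\|\bar\partial b\|\le C\|c\|$.

If $p=1$, then $\bar\partial b$ is a global form. Solve $\bar\partial g=\bar\partial b$ by Lemma A.1, and take $c'=b-g$.

If $p>1$, induction gives $\bar\partial b=\delta b'$ with $\bar\partial b'=0$ and $\|b'\|\le C\|c\|$. Solve $\bar\partial b''=b'$ on each convex intersection by Lemma A.1, and take $c'=b-\delta b''$. ∎

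**Lemma A.4.** *For each $j\ge0$, $p\ge1$ and $s\ge1$ there are $s^+\ge s$ and $C$ with the following property. Let $c$ be a $W_j$-valued $p$-cochain of radius $s^+$ with $\delta c=0$ and $\mu c=0$. Then its restriction to radius $s$ equals $\delta c'$, where $\mu c'=0$ and $\|c'\|\le C\|c\|$.*

*Proof.* We use descending induction on $j$. There is nothing to prove for $j>n+1$.

Let $s_1$ be the radius supplied by the induction for $(j+1,p+1,s)$. Let $s_1'$ be the radius supplied by Lemma A.2 for $s_1$. Put $s^+=s_1'+2s_1$.

If $\bigcap_iB(\lambda_i,s_1)$ is nonempty, then $B(\lambda_0,s_1')\subset\bigcap_iB(\lambda_i,s^+)$. Apply Lemma A.2 at $\lambda_0$ to each such component of $c$. This gives a $W_{j+1}$-valued $p$-cochain $e$ of radius $s_1$ with $\mu e=c$ and $\|e\|\le C\|c\|$.

Now $\mu\delta e=\delta c=0$. By induction, $\delta e=\delta e'$ at radius $s$, with $\mu e'=0$. By Lemma A.3, $e-e'=\delta e''$. Both $e'$ and $e''$ have norm at most $C\|c\|$.

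Take $c'=\mu e''$. Then $\mu c'=0$ and $\delta c'=\mu(e-e')=c$. ∎

*Proof of Proposition 2.* Take $W=I\cap\mathcal P_m^r$, and let $s^+$ be the radius in Lemma A.4 for $(j,p,s)=(0,1,1)$.

The element $h$ lies in the image of the last map of (6). So Lemma A.2 gives holomorphic maps $g_\lambda:B(\lambda,s^+)\to W$ with $\mu g_\lambda=h$. By bounded overlap, the $0$-cochain $g=(g_\lambda)$ has norm at most $C\|h\|_{\mathbb C^n}$.

Since $\mu\delta g=0$, Lemma A.4 gives $\delta g=\delta g'$ at radius $1$, with $\mu g'=0$ and $\|g'\|\le C\|g\|$. The functions $g_\lambda-g'_\lambda$ agree on overlaps. They define an entire map $\tilde g:\mathbb C^n\to W$ with
$$\mu\tilde g=h,\qquad \|\tilde g\|_{\mathbb C^n}\le C\|h\|_{\mathbb C^n}.$$

Put $G(x,y)=\tilde g(x)(y)$. The quantity $|\tilde g(z)|_z$ is a fixed norm of the vector of Taylor coefficients of $G(z,\cdot)$ at $z$. The last inequality is therefore (5). ∎

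## Appendix B: Roots via Symmetric Eigendecomposition

We prove Theorem 5.

Identify $u\in\mathbb C^n$ with the linear form $u\cdot z$, and identify $H_k$ with the symmetric tensors in $(\mathbb C^n)^{\otimes k}$. Then $\langle h,u^{\otimes k}\rangle=h(\bar u)$. Since the system is real, $u^{\otimes k}\in Z_k$ whenever $u$ is a root.

### B.1 Almost Commuting Matrices

On $H_k$, the operator $E(A)=\sum_{a,b}A_{ab}S_aS_b^*$ is the average of the actions of $A$ on the $k$ tensor factors. Hence
$$\|E(A)\|\le\|A\|,\qquad [E(A),E(A')]=\frac{E([A,A'])}{k},\qquad \sum_lE(A_l)^2=\frac{n+k-1}{k}. \tag{8}$$
The last identity holds because $\sum_lA_l^2=n$ and $\sum_lA_l\otimes A_l$ is the swap operator.

We have $Y(A)=P_ZE(A)|_{Z_k}$. The column operator $(S_b^*)_b$ is an isometry taking $Z_k$ into $Z_{k-1}^n$. By Theorem 1, the row operator $(P_IS_aP_Z)_a$ has norm at most $\sqrt{\kappa/k}$. Therefore
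$$\|P_IE(A)P_Z\|\le\|A\|\sqrt{\kappa/k}. \tag{9}$$
Inserting $P_Z=1-P_I$ between the factors of $Y_lY_{l'}$, and using (8) and (9), gives
$$\|[Y_l,Y_{l'}]\|\le2(1+\kappa)/k.$$

The Fourier transform of $\phi$ is $O(|\xi|^{-3})$. For Hermitian $Y$ we have $\|[B,e^{i\xi Y}]\|\le|\xi|\,\|[B,Y]\|$. Fourier inversion therefore yields
$$\|[Y_l,\phi(Y_{l'}/\eta-j)]\|\le\frac{C}{k\eta}\le\frac{C}{\sqrt k}. \tag{10}$$

### B.2 Every Root Is Found

Let $u$ be a unit root, and put $\psi=u^{\otimes k}$ and $a_l=\langle A_lu,u\rangle$. Computing the variance of an average over $k$ factors gives
$$\|(Y_l-a_l)\psi\|\le\|(E(A_l)-a_l)\psi\|\le k^{-1/2}.$$

Let $\Phi_l$ be the sum of $\phi(Y_l/\eta-j)$ over the four integers $j$ from $\lfloor a_l/\eta\rfloor-1$ to $\lfloor a_l/\eta\rfloor+2$. The integer translates of $\phi$ sum to $1$. So $\Phi_l$ is a contraction, and it acts as the identity on eigenvectors with eigenvalue in $[a_l-\eta,a_l+\eta]$. Hence
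$$\|(1-\Phi_l)\psi\|\le\frac1{\eta\sqrt k}=\frac1{2L},\qquad \|\Phi_L\cdots\Phi_1\psi\|\ge\frac12.$$

Expanding the product gives $4^L$ matrices $F_J$, one of which has norm at least $4^{-L}/2$. Its prefixes have no smaller norm, so this $J$ survives.

Since $|\eta j_l-a_l|\le2\eta$, we have $\|\rho_J-uu^*\|_F\le2\eta n$. The projector $u_Ju_J^*$ is a nearest rank-one projector to $\rho_J$. Hence
$$\|u_Ju_J^*-uu^*\|_F\le4\eta n=8n^3/\sqrt k.$$

### B.3 Every Output Is Near a Root

Suppose $J$ survives. Let $\psi\in Z_k$ be a unit top left singular vector of $F_J$, so that $\psi=F_Jw$ with $\|w\|\le2\cdot4^L$.

Using (10), commute $Y_l-\eta j_l$ through $F_J$ until it meets the factor $\phi(Y_l/\eta-j_l)$. Their product has norm at most $\eta$. Together with (9), this gives
$$\|(E(A_l)-\eta j_l)\psi\|\le C/\sqrt k\qquad(1\le l\le L). \tag{11}$$

As in de Finetti arguments [3, 18], consider the reduced density matrix $\rho$, defined by $\operatorname{tr}(\rho A)=\langle E(A)\psi,\psi\rangle$. It is positive semidefinite with trace $1$.

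By (11), $\|\rho-\rho_J\|_F\le C/\sqrt k$, and each $E(A_l)$ has variance at most $C/k$ in the state $\psi$. The last identity in (8) then gives $\operatorname{tr}\rho^2\ge1-C/k$. So the top eigenvalue of $\rho$ is at least $1-C/k$. For a corresponding unit eigenvector $u$,
$$\|u_Ju_J^*-uu^*\|_F\le C/\sqrt k,\qquad \langle kE(1-uu^*)\psi,\psi\rangle\le C. \tag{12}$$

It remains to show that $u$ is near a root. Put $x=\bar u$ and $\ell(z)=u\cdot z$, so that $\ell(x)=1$. Let $\varrho$ be the Euclidean distance from $x$ to the affine cone of roots. We may assume $\varrho>0$.

*A polynomial that separates $x$ from the roots.* Let $s'$ be the radius in Lemma A.2 for $s=1$. Apply the substitution $z=x+\varrho y/s'$ to $I\cap\mathcal P_m$. The result is an element of $Q$ with no common zero in $B(0,s')$.

Holomorphic functions with no common zero on a ball generate the unit ideal, by Cartan's Theorem B. So Lemma A.2 applies to the constant function $1$. Evaluating the resulting $g$ at $0$ and undoing the substitution gives an element of $I$ of the form
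$$f(z)=1+\sum_{1\le|\beta|\le m}c_\beta\,\varrho^{-|\beta|}(z-x)^\beta,\qquad |c_\beta|\le C.$$
Since $I$ is homogeneous,
$$F=\ell^mf(z/\ell)=\ell^m+\sum_{1\le|\beta|\le m}c_\beta\,\varrho^{-|\beta|}\,\ell^{m-|\beta|}(z-\ell x)^\beta$$
belongs to $I_m$. The linear forms $z_a-\ell x_a$ are orthogonal to $\ell$ and have norm at most $1$.

*Testing $F$ against $\psi$.* Extend $\ell$ to an orthonormal basis of linear forms. Call the total degree in the other basis elements the *transverse degree*. The operator $kE(1-uu^*)$ multiplies each monomial in this basis by its transverse degree.

By (12) and Markov's inequality, there is a constant $t_0$ such that the part $\psi_0$ of $\psi$ with transverse degree at most $t_0$ satisfies $\|\psi_0\|^2\ge1/2$.

For $k\ge2(t_0+m)$, we can write $\psi_0=\ell^mp$. The formula $\|z^\beta\|^2=\beta!/|\beta|!$ holds in every orthonormal basis. It gives $\|p\|\le2^{m/2}$ and
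$$\big\|\ell^{m-|\beta|}(z-\ell x)^\beta p\big\|\le Ck^{-|\beta|/2}.$$

Since $Fp\in I_k$ and $\psi\in Z_k$, we have $\langle Fp,\psi\rangle=0$. Hence
$$\frac12\le\|\psi_0\|^2\le C\sum_{i=1}^m(\varrho\sqrt k)^{-i},$$
which forces $\varrho\le C/\sqrt k$.

For $k\ge k_0$ this bound is less than $1$. The nearest point of the cone is then nonzero, and it defines a projective root within $\sqrt2\,\varrho$ of $x$. The root set is invariant under conjugation, so the same holds for $u$. Together with (12), this proves Theorem 5. ∎
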